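\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Ranking Needs Every Document Vector:\\ Exponential Separations Between Multi-Vector Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-vector embeddings can be exponentially more compact than single-vector embeddings, but this says nothing about how two multi-vector models compare. Fix a Chamfer model with $m$ vectors per query and $k\ge2$ vectors per document. We determine when a model with $m'$ and $k'$ vectors can replace it without error on every finite corpus, at a polynomial cost in dimension that is independent of the corpus. If the complete ranking of the documents must be preserved, this is possible if and only if $m'\lfloor\log_k k'\rfloor\ge m$. In particular, no fixed number of extra query vectors makes up for one lost document vector. If it is enough to place relevant documents above irrelevant ones, the condition becomes $m'(k'-1)\ge m(k-1)$, so two vectors per document suffice when there are enough query vectors.

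Whenever the respective condition fails, we give explicit instances that require exponential dimension once the corpus is sufficiently large. We do not bound the corpus size needed. The lower bounds follow from a Ramsey-type theorem: on a suitable sub-instance, and after rescaling rows and columns, matrices of small rank are close to polynomials in the original inner products.
\end{abstract}

\section{Introduction}

A late-interaction retriever such as ColBERT~\cite{kz20} has three resources: the number of vectors per query, the number of vectors per document, and their dimension. Document vectors are expensive to store, and query vectors are expensive to search with. Much effort therefore goes into pruning or pooling the former~\cite{jzkv26,kztpl26} and compressing the latter~\cite{dhr24,gdgj26}. It is natural to ask whether anything is necessarily lost, or whether a shortage of one resource can be repaired with more of the other two.

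Existing separations address the extreme case of a single vector. Agarwal, Agrawal, Basu, Garg and Shiragur~\cite{aabgs26} exhibit relevance matrices that have multi-vector representations of polynomial size and require exponential dimension from single vectors. They close by asking what happens when a specified ranking of the documents has to be preserved. Their lower bound uses the fact that single-vector scores form a matrix of low rank. This fails as soon as a document has two vectors, since the maximizing vector may change from one query--document pair to the next. Their argument thus leaves open whether a hundred vectors per document can do more than two.

\paragraph{Contributions:} We compare every pair of Chamfer models, both for complete rankings and for the retrieval ordering problem of~\cite{aabgs26}. The numbers of vectors are fixed, the new embeddings may depend arbitrarily on the data, no errors are allowed, and the dimension bound must hold for corpora of every size. In this setting we obtain a dichotomy for each objective: either a polynomial increase in dimension is enough, or an exponential one is necessary in the worst case.

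The two objectives behave very differently. Take a model with $32$ query vectors and $128$ document vectors. To reproduce its relevance decisions in polynomial dimension with two vectors per document, $4064$ query vectors suffice and $4063$ do not. To reproduce its rankings in subexponential dimension, all $128$ document vectors are needed, whatever fixed number of query vectors is used. With $31$ query vectors, $128^2$ document vectors are needed.

For rankings we prove more. A maximum of linear functions is described by a polytope, the convex hull of their coefficient vectors. When each coefficient vector sums to one, we show that the Minkowski decompositions of this polytope determine which Chamfer models can rank by the same rule.

\section{Related Work}

Weller et al.~\cite{wbnl26} connect the dimension of single-vector retrieval to sign-rank, and~\cite{aabgs26} combine this connection with a lower bound of Razborov and Sherstov~\cite{rs10}. For the approximation of Chamfer scores by single vectors, the upper bound of MUVERA~\cite{dhr24} is nearly matched by the lower bounds of~\cite{j26,jlmw26}. In all these lower bounds the competing model has one vector per document.

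The closest work is that of Bun and Juvekar~\cite{bj26}. Improving on~\cite{bmt19}, they prove that an intersection of two halfspaces in dimension $n$ has sign-rank $2^{\Omega(n)}$. In retrieval terms, this separates two document vectors from one, for both objectives. Their instance has only $2^{O(n^2)}$ documents, so in that case their result is stronger than ours. We borrow their analytic starting point. Forster's theorem~\cite{f02} supplies average margin, averaging over pairs with prescribed inner products gives a smooth function, and concentration of measure prevents this function from being flat at the origin. Averaging loses track of which document vector attains each maximum, however. We apply the smoothing to two-point correlations instead, and obtain an expansion of the individual matrix entries.

Minkowski sums are a standard way to analyze sums of maxima of \emph{linear} functions; see, for example, \cite{hbds21}. Our contribution is to show that this obstruction survives arbitrary re-embedding, even when only the order of the scores is kept. For retrieval orderings, our upper bound uses the Br\"ocker--Scheiderer theorem. The last step of the matching lower bound is the classical argument, from the same theory, that an open orthant of $\R^r$ needs $r$ polynomial inequalities~\cite{bcr98}.

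\section{Preliminaries}

\paragraph{Multi-vector representation.}
An \emph{$(m,k,d)$-representation} assigns vectors $q_1(x),\dots,q_m(x)\in\R^d$ to each query $x$ and $p_1(y),\dots,p_k(y)\in\R^d$ to each document $y$. Its Chamfer score is
\[
\frac1m\sum_{i=1}^m\max_{j\in[k]}\ip{q_i(x)}{p_j(y)}.
\]
We do not require unit norms. They can be arranged by scaling all vectors down and padding queries in one new coordinate and documents in another.

\paragraph{Two objectives.}
A \emph{ranking instance} consists of finite sets of queries and documents and, for each query, an ordering of the documents, possibly with ties. A representation \emph{preserves} it if a strictly preferred document always gets a strictly larger score. Nothing is required of tied documents. The \emph{retrieval ordering} of a Boolean relevance matrix~\cite{aabgs26} is the special case with two levels, relevant and irrelevant.

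\paragraph{The instances.}
For positive integers $n$ and $r$, let $\cX=\R^n\times\R^r$ and $\cY=\R^{r\times n}\times\R^r$. A query $x=(a,b)\in\cX$ and a document $y=(C,e)\in\cY$ have the vector of similarities
\[
s(x,y)=Ca+b+e\in\R^r .
\]
Each coordinate of $s$ is the inner product of $(a,b,1)\in\R^{n+r+1}$ with a vector depending only on $y$. Let $X_N\subset\cX$ and $Y_N\subset\cY$ consist of the points with integer coordinates in $[-N,N]$, and put $I_N=X_N\times Y_N$. All our hard instances are defined on $I_N$.

Throughout, $c=10^{-4}$ and $K=\lfloor n/4\rfloor$. We fix $n_0(r)\ge\max(8r,20)$ such that
\begin{equation}\label{eq:n0}
n^r2^{-K}+2^{n/2}\exp(-3n/4)+2^{r/2}\exp(-cn)<2^{-cn}\qquad\text{for all }n\ge n_0(r).
\end{equation}
We use two known theorems.

\begin{lemma}[Forster~\cite{f02}]\label{lem:forster}
Let $F\subset\R^D$ be a finite set of at least $D$ vectors, any $D$ of which are linearly independent. There is an invertible matrix $B$ such that the average of $(Bv)(Bv)^\top/|Bv|^2$ over $v\in F$ is $1/D$ times the identity.
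\end{lemma}

\begin{lemma}[Br\"ocker--Scheiderer; see~{\cite[Section 6.5]{bcr98}}]\label{lem:bs}
Let $r\ge1$. A subset of $\R^r$ defined by finitely many simultaneous strict polynomial inequalities can be defined by $r$ such inequalities.
\end{lemma}

\section{Overview of Results}

In the first two theorems, $m,m',k'\ge1$ and $k\ge2$ are arbitrary integers. A ``sufficiently large'' $N$ may depend on all the other parameters. Our main result concerns rankings.

\begin{theorem}[Rankings]\label{thm:rank}
\leavevmode
\begin{enumerate}
\item[(a)] If $m'\lfloor\log_kk'\rfloor\ge m$, then every ranking instance preserved by an $(m,k,d)$-representation is preserved by an $(m',k',md)$-representation.
\item[(b)] Otherwise, let $r=mk$, $n\ge n_0(r)$, and let $N$ be sufficiently large. There is an explicit ranking instance on $I_N$ that is preserved by an $(m,k,m(n+r+1))$-representation, while every $(m',k',D)$-representation preserving it has $k'D+1>2^{cn}$.
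\end{enumerate}
\end{theorem}

The simulation in (a) just expands a sum of maxima into a maximum of sums. Part (b) says that no cleverer use of subexponential dimension saves a vector. For $k'<k$ it applies to every $m'$. For retrieval orderings, query vectors and document vectors can be exchanged.

\begin{theorem}[Retrieval orderings]\label{thm:rel}
\leavevmode
\begin{enumerate}
\item[(a)] If $m'(k'-1)\ge m(k-1)$, then every retrieval ordering preserved by an $(m,k,d)$-representation is preserved by an $(m',k',m'(md+2)^\Delta)$-representation, where $\Delta$ depends only on $m$ and $k$.
\item[(b)] Otherwise, let $r=m(k-1)+1$, $n\ge n_0(r)$, and let $N$ be sufficiently large. Call $(x,y)\in I_N$ relevant if some coordinate of $s(x,y)$ is positive. This retrieval ordering is preserved by an $(m,k,m(n+r+1))$-representation, while every $(m',k',D)$-representation preserving it has $k'D+1>2^{cn}$.
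\end{enumerate}
\end{theorem}

Theorem~\ref{thm:rank}(b) is a case of the following criterion.

\begin{theorem}[Minkowski criterion]\label{thm:mink}
Let $Z$ be a polytope in the hyperplane $\{z\in\R^r:\sum_iz_i=1\}$ and let $f(T)=\max_{z\in Z}\ip zT$. Consider the instance on $I_N$ in which query $x$ ranks the documents by $f(s(x,y))$.
\begin{enumerate}
\item[(a)] If $Z$ is a Minkowski sum of $m'$ polytopes with at most $k'$ vertices each, the instance is preserved by an $(m',k',m'(n+r+1))$-representation.
\item[(b)] Otherwise, for $n\ge n_0(r)$ and sufficiently large $N$, every $(m',k',D)$-representation preserving it has $k'D+1>2^{cn}$.
\end{enumerate}
\end{theorem}

All the lower bounds come from one structure theorem. Call a real matrix \emph{admissible} if it has no zero entry and its rank is at most $2^{cn}$. Let $\cP$ be the compact set of homogeneous polynomials on $\R^r$ that have degree at most $n$ and largest absolute coefficient $1$.

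\begin{theorem}[Low-rank matrices are locally polynomial]\label{thm:local}
Let $n\ge n_0(r)$, let $X\subset\cX$ and $Y\subset\cY$ be finite, and let $\eps>0$ and $L\ge1$. There is an $N$ with the following property. For any admissible matrices $M_1,\dots,M_L$ on $I_N$, there are maps $\xi:X\to X_N$ and $\eta:Y\to Y_N$, a scale $\sigma>0$, positive functions $\alpha_l$ on $X$ and $\beta_l$ on $Y$, and polynomials $P_l\in\cP$ such that, for all $x\in X$, $y\in Y$ and $l\in[L]$,
\begin{equation}\label{eq:copy}
\left|\frac{s(\xi x,\eta y)}{\sigma}-s(x,y)\right|<\eps,
\qquad
\left|\frac{M_l(\xi x,\eta y)}{\alpha_l(x)\beta_l(y)}-P_l(s(x,y))\right|<\eps .
\end{equation}
\end{theorem}

No relation between the matrices $M_l$ and $s$ is assumed here.

\section{Proofs}

We give the constructions first. The lower bounds follow in Sections~\ref{sec:taylor}--\ref{sec:rel}, where $n\ge n_0(r)$ throughout.

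\begin{lemma}\label{lem:build}
On a finite instance, let each query $x$ have a feature vector $\hat x\in\R^\rho$. Call a matrix \emph{linear} if it has the form $\ip{\hat x}{v(y)}$.
\begin{enumerate}
\item[(i)] If $A_{ij}$ is linear for $i\in[m]$ and $j\in[k]$, then $\frac1m\sum_i\max_jA_{ij}$ is the score of an $(m,k,m\rho)$-representation.
\item[(ii)] Suppose a pair is relevant exactly when at least one of $r\le m(k-1)+1$ given linear matrices is positive there. Then an $(m,k,m\rho)$-representation preserves the retrieval ordering.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $A_{ij}=\ip{\hat x}{v_{ij}(y)}$. Let $q_i(x)$ have $\hat x$ in the $i$th of $m$ blocks and zeros elsewhere, and let $p_j(y)=(v_{1j}(y),\dots,v_{mj}(y))$.

(ii) Repeating matrices if necessary, name them $B_0$ and $B_{ij}$ for $i\in[m]$ and $j<k$. Apply (i) to $A_{ij}=B_{ij}+\eps B_0$ for $j<k$ and $A_{ik}=\eps B_0$. The score is
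\[
\eps B_0+\frac1m\sum_i\max(0,B_{i1},\dots,B_{i,k-1}).
\]
For small $\eps>0$ it is positive exactly on the relevant pairs.
\end{proof}

With $\hat x=(a,b,1)$, part (ii) gives the representation claimed in Theorem~\ref{thm:rel}(b). Part (i) proves Theorem~\ref{thm:mink}(a), because a Minkowski decomposition of $Z$ writes $f$ as a sum of $m'$ maxima of $k'$ linear functions.

\begin{proof}[Proof of Theorem~\ref{thm:rank}(a)]
Let $g=\min(m,\lfloor\log_kk'\rfloor)$, so $m'g\ge m$. Add zero query vectors to form $m'$ groups of $g$, and concatenate each group. Give each document the $k^g\le k'$ vectors $(p_{j_1},\dots,p_{j_g})$, with repetitions to reach $k'$. The dimension is $gd\le md$, and every score is multiplied by $m/m'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rel}(a)]
Put $A_{ij}=\ip{q_i(x)}{p_j(y)}$. For each query choose $\Gamma(x)$ strictly separating the values of $\sum_i\max_jA_{ij}$ on relevant documents from those on irrelevant ones. Let $B(x,y)\in\R^r$, where $r=m(k-1)+1$, have coordinates $B_0=\sum_iA_{ik}-\Gamma$ and $B_{ij}=A_{ij}-A_{ik}$ for $j<k$. A pair is irrelevant exactly when $B(x,y)$ lies in
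\[
\Omega=\Big\{B\in\R^r: B_0+\sum_i\max(0,B_{i1},\dots,B_{i,k-1})<0\Big\}.
\]
This set is defined by $k^m$ strict linear inequalities. By Lemma~\ref{lem:bs}, $\Omega=\{g_1>0,\dots,g_r>0\}$ for polynomials $g_l$ that depend only on $m$ and $k$. Let $\Delta$ bound their degrees.

The instance is finite. So for small $\eps>0$, a pair is relevant exactly when some $\eps-g_l(B(x,y))$ is positive. For a fixed document, each of these $r$ quantities is a polynomial of degree at most $\Delta$ in $\Gamma(x)$ and the $md$ query coordinates. They are therefore linear in a vector $\hat x$ of at most $(md+2)^\Delta$ monomials. Since $r\le m'(k'-1)+1$, Lemma~\ref{lem:build}(ii) applies.
\end{proof}

\subsection{A Taylor Expansion for Measurable Embeddings}\label{sec:taylor}

We first work with all real queries and documents. Write $z=(a,b,C)$ and let $\gamma$ be the standard Gaussian measure on such triples. A triple $z$ and a vector $T\in\R^r$ determine the pair $x=(a,b)$, $y=(C,T-Ca-b)$, which has $s(x,y)=T$. The next lemma is a Gaussian counterpart of the spherical smoothing estimate of~\cite{bj26}.

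\begin{lemma}\label{lem:smooth}
Let $U$ and $V$ be Borel maps from $\cX$ and $\cY$ to a Euclidean space, with $|U|\le1$ and
\[
\|V\|_*:=\Big(\E_C\Big(\int|V(C,e)|\,de\Big)^2\Big)^{1/2}<\infty .
\]
Then $\Phi(T)=\E_{z\sim\gamma}\ip{U(a,b)}{V(C,T-Ca-b)}$ is $K$ times continuously differentiable. For unit vectors $\theta$ and $0\le j\le K$, its directional derivatives satisfy $|\partial_\theta^j\Phi|\le2^{-r-j/2}\|V\|_*$.
\end{lemma}

\begin{proof}
The function $\Phi$ is integrable. It is continuous because $b$ has bounded density and translation is continuous in $L^1$. Its Fourier transform is
\[
\hat\Phi(\lambda)=\E_C\Big\langle \E_{a,b}\big[\exp(-\mathrm i\lambda\cdot(Ca+b))\,U(a,b)\big],\ \int\exp(-\mathrm i\lambda\cdot e)V(C,e)\,de\Big\rangle ,
\]
with the pairing extended bilinearly. Apply Cauchy--Schwarz, and expand the squared norm of the first factor using an independent copy $(a',b')$. Averaging over $C$ first gives
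\[
|\hat\Phi(\lambda)|^2\le\|V\|_*^2\,\E_{a,a'}\exp\big(-|\lambda|^2|a-a'|^2/2\big)=\|V\|_*^2\,(1+2|\lambda|^2)^{-n/2}.
\]
Since $j\le n/4$ and $n\ge8r$, we have
\[
|\lambda|^j(1+2|\lambda|^2)^{-n/8}\le2^{-j/2},\qquad
(1+2|\lambda|^2)^{-n/8}\le\prod_{i=1}^r(1+\lambda_i^2)^{-1}.
\]
The product integrates to $\pi^r$, and Fourier inversion gives the claim.
\end{proof}

Let $\psi$ be the square root of the standard Gaussian density on $\R^r$.

\begin{lemma}\label{lem:taylor}
Let $u$ and $v$ be Borel maps from $\cX$ and $\cY$ to the unit sphere of a Euclidean space. Suppose $\E\ip{u(x)}{v(y)}^2\ge2^{-cn}$ for independent standard Gaussian $x$ and $y$. Define $H_T\in L^2(\gamma)$ by
\[
H_T(z)=\psi(e)\ip{u(a,b)}{v(C,e)},\qquad e=T-Ca-b .
\]
There are an integer $0\le\nu\le n$ and a measurable family $(P_z)$ of homogeneous polynomials of degree $\nu$, nonzero with positive probability, such that for every $T$,
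\[
h^{-\nu}H_{hT}(z)\to P_z(T)\quad\text{in }L^2(\gamma)\text{ as }h\to0 .
\]
\end{lemma}

\begin{proof}
Put $\tilde v(C,e)=\psi(e)v(C,e)$ and
\[
\omega(\delta)^2=\E_C\int|\tilde v(C,e+\delta)-\tilde v(C,e)|^2\,de .
\]
Then $\omega(\delta)\to0$ as $\delta\to0$. The density of $b$ is at most $1$, so $\|H_{T+\delta}-H_T\|\le\omega(\delta)$, and $T\mapsto H_T$ is continuous. Consider the correlations
\[
\Phi_\delta(T)=\ip{H_T}{H_{T+\delta}}_{L^2(\gamma)} .
\]
Lemma~\ref{lem:smooth} applies to them with $U=u\otimes u$ and $V_\delta(C,e)=\tilde v(C,e)\otimes\tilde v(C,e+\delta)$. By Cauchy--Schwarz, $\|V_\delta\|_*\le1$ and $\|V_\delta-V_0\|_*\le\omega(\delta)$. So each $\Phi_\delta$ is $C^K$, and its derivatives of order at most $K$ converge uniformly to those of $\Phi_0$ as $\delta\to0$.

\paragraph{The order of vanishing.}
For a Borel set $B\subset\R^r$,
\[
\int_B\Phi_0=\E\big[\ip{u(x)}{v(y)}^2\,\one\{s(x,y)\in B\}\big].
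\]
In particular $\int\Phi_0\ge2^{-cn}$. Suppose all derivatives of $\Phi_0$ of order less than $K$ vanish at $0$. Taylor's theorem and $K!\ge(K/3)^K$ give $\Phi_0(T)\le2^{-r-K}$ for $|T|\le K/5$. This ball contributes at most $n^r2^{-K}$ to the integral.

Its complement contributes at most $\Pr[|s|>K/5]$. Given $a$, the vector $s$ is distributed as $\sqrt{|a|^2+2}\,g$, with $g$ standard Gaussian in $\R^r$. Since $K/5\ge n/25$,
\[
\Pr[|s|>K/5]\le\Pr[|a|^2>3n]+\Pr[|g|^2>n/2500]\le2^{n/2}\exp(-3n/4)+2^{r/2}\exp(-cn),
\]
by Markov's inequality for $\exp(|a|^2/4)$ and $\exp(|g|^2/4)$. These bounds contradict~\eqref{eq:n0}.

Thus $\Phi_0$ has a first nonzero homogeneous Taylor term $Q$, of degree less than $K$. Since $\Phi_0\ge0$, this degree is even; call it $2\nu$. As $\Phi_0(T)=\|H_T\|^2$, we get $\|H_T\|=O(|T|^\nu)$ and $\|h^{-\nu}H_{h\theta}\|^2\to Q(\theta)$ for every $\theta\in\R^r$.

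\paragraph{Convergence along lines.}
We show that $G(\theta)=\lim_{h\to0}h^{-\nu}H_{h\theta}$ exists in $L^2(\gamma)$. For $\nu=0$ this is continuity, so let $\nu\ge1$. Take distinct nonzero $h,h'$, put $\delta=(h'-h)\theta$, and consider
\[
\varphi(t)=\Phi_\delta(t\theta)=\ip{H_{t\theta}}{H_{(t+h'-h)\theta}} .
\]
The bound on $\|H_T\|$ shows that $\varphi$ has zeros of multiplicity at least $\nu$ at both $0$ and $h-h'$. The remainder formula for Hermite interpolation at these two nodes gives
\[
\varphi(h)=\frac{\varphi^{(2\nu)}(t_0)}{(2\nu)!}\,h^\nu(h')^\nu
\qquad\text{for some }|t_0|\le|h|+|h'| .
\]
Hence, as $h,h'\to0$,
\[
\ip{h^{-\nu}H_{h\theta}}{(h')^{-\nu}H_{h'\theta}}
=\frac{\partial_\theta^{2\nu}\Phi_\delta(t_0\theta)}{(2\nu)!}\longrightarrow Q(\theta).
\]
The squared norms have the same limit. So the family is Cauchy, and $\|G(\theta)\|^2=Q(\theta)$.

\paragraph{The limit is a polynomial.}
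Fix $\delta$. By continuity of $H$, and since $\Phi_\delta(T)=O(|T|^\nu)$,
\[
\ip{G(\theta)}{H_\delta}=\lim_{h\to0}h^{-\nu}\Phi_\delta(h\theta)=\partial_\theta^\nu\Phi_\delta(0)/\nu! .
\]
This is a homogeneous polynomial of degree $\nu$ in $\theta$. Choose finitely many points $\theta_j$ and homogeneous polynomials $\ell_j$ of degree $\nu$ such that $p=\sum_jp(\theta_j)\ell_j$ for every homogeneous $p$ of that degree. Then $G(\theta)-\sum_j\ell_j(\theta)G(\theta_j)$ is orthogonal to every $H_\delta$. It also lies in their closed span, so it is zero. Take $P_z=\sum_jG(\theta_j)(z)\,\ell_j$. This is nonzero with positive probability because $Q\ne0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

We begin with $L=1$. Suppose the statement fails for some $X,Y,\eps$ and every $N$.

\paragraph{A measurable limit.}
Choose finite sets $X^t\subset\cX$ and $Y^t\subset\cY$ of rational points whose uniform distributions converge weakly to the standard Gaussians. The dilation $(a,b)\mapsto(ga,g^2b)$, $(C,e)\mapsto(gC,g^2e)$ multiplies $s$ by $g^2$, and for a suitable integer $g$ it maps $X^t\times Y^t$ into some $I_N$. So $X^t\times Y^t$ carries an admissible matrix $M^t$ for which no maps into $X^t$ and $Y^t$ satisfy~\eqref{eq:copy}.

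Factor $M^t$ through $\R^D$, where $D=\lfloor2^{cn}\rfloor$. Perturb the column vectors into general position and apply Lemma~\ref{lem:forster}. For large $t$ we obtain unit vectors $u_t(x),v_t(y)$ and positive numbers $\alpha^t(x),\beta^t(y)$ with
\begin{equation}\label{eq:forster}
M^t(x,y)=(1+\eps_t(x,y))\,\alpha^t(x)\beta^t(y)\ip{u_t(x)}{v_t(y)},\qquad|\eps_t(x,y)|\le1/t,
\end{equation}
and the average of $\ip{u_t(x)}{v_t(y)}^2$ equals $1/D$.

The laws of $(x,u_t(x))$ and $(y,v_t(y))$ are tight. Pass to a subsequence along which they converge weakly to $\mu$ and $\mu'$. The limits have Gaussian first marginals, and $\iint\ip uv^2\,d\mu\,d\mu'=1/D$. By disintegration, they are the laws of $(x,u(x,\zeta))$ and $(y,v(y,\zeta'))$ for Borel maps $u,v$ and independent uniform $\zeta,\zeta'\in[0,1]$. By Fubini's theorem we may fix $\zeta,\zeta'$ so that $\E\ip{u(x)}{v(y)}^2\ge1/D$ and
\begin{equation}\label{eq:supp}
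(x,u(x))\in\operatorname{supp}\mu,\qquad(y,v(y))\in\operatorname{supp}\mu'
\end{equation}
for almost all $x$ and $y$. Apply Lemma~\ref{lem:taylor} to $u$ and $v$.

\paragraph{A small copy of $X\times Y$.}
Draw $z_0=(a_0,b_0,C_0)$ from $\gamma$. For $h>0$, $x=(a,b)\in X$ and $y=(C,e)\in Y$, put
\begin{align*}
x_h&=(a_0+ha,\ b_0-hC_0a+h^2b),\\
y_h&=(C_0+hC,\ e_h),\qquad e_h=-C_0a_0-b_0-hCa_0+h^2e .
\end{align*}
Here $x_h$ does not depend on $y$, and $y_h$ does not depend on $x$. Expanding gives $s(x_h,y_h)=h^2T$, where $T=s(x,y)$. With $z_h=(x_h,C_0+hC)$ we therefore have
\[
\psi(e_h)\ip{u(x_h)}{v(y_h)}=H_{h^2T}(z_h).
\]
As $h\to0$, the point $z_h$ tends to $z_0$, and its Gaussian law tends to $\gamma$ in total variation. So Lemma~\ref{lem:taylor} gives $h^{-2\nu}H_{h^2T}(z_h)-P_{z_h}(T)\to0$ in probability. By Lusin's theorem, $z\mapsto P_z(T)$ agrees with a continuous function outside a set of arbitrarily small measure. Hence also $P_{z_h}(T)\to P_{z_0}(T)$ in probability.

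The points $x_h$ and $y_h$ have absolutely continuous laws, so they almost surely satisfy~\eqref{eq:supp}. Since $X\times Y$ is finite, we can fix $h$ and $z_0$ such that $P_{z_0}\ne0$, all $x_h$ and $y_h$ satisfy~\eqref{eq:supp}, and
\[
\big|h^{-2\nu}\psi(e_h)\ip{u(x_h)}{v(y_h)}-P_{z_0}(s(x,y))\big|<\eps\|P_{z_0}\|\qquad(x\in X,\ y\in Y),
\]
where $\|P\|$ denotes the largest absolute coefficient.

By weak convergence, every point of $\operatorname{supp}\mu$ is a limit of points $(x^t,u_t(x^t))$ with $x^t\in X^t$, and likewise for $\mu'$. Let $\xi x$ and $\eta y$ be such approximants for $(x_h,u(x_h))$ and $(y_h,v(y_h))$. Set
\[
\sigma=h^2,\qquad P=\frac{P_{z_0}}{\|P_{z_0}\|},\qquad\alpha(x)=\alpha^t(\xi x),\qquad\beta(y)=\frac{\beta^t(\eta y)\,h^{2\nu}\|P_{z_0}\|}{\psi(e_h)} .
\]
By~\eqref{eq:forster}, the inequalities~\eqref{eq:copy} hold for $M^t$ when $t$ is large. This contradiction proves the case $L=1$.

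\paragraph{Several matrices.}
We use induction on $L$. Enlarge $X$ and $Y$ so that some pair has $|s(x_*,y_*)|\ge2$. Choose $0<\eps_1<\min(1,\eps/2)$ such that $|P(T)-P(T')|<\eps/2$ whenever $P\in\cP$, $T\in s(X\times Y)$ and $|T-T'|<\eps_1$. Let $N'$ work for $(X,Y,\eps_1,L-1)$. In any solution of~\eqref{eq:copy} with these parameters, $s(\xi x_*,\eta y_*)$ is a nonzero integer vector. The scale is therefore at least $\sigma_0=1/(|s(x_*,y_*)|+1)$. Let $N$ work for $(X_{N'},Y_{N'},\eps\sigma_0^n/2,1)$.

Given $M_1,\dots,M_L$ on $I_N$, first treat $M_L$, obtaining $\xi',\eta',\sigma'$ and a polynomial $P_L$ of some degree $\nu\le n$. Pull the other matrices back to $I_{N'}$ along $\xi'$ and $\eta'$. They remain admissible, so induction gives $\xi,\eta$ and $\sigma\ge\sigma_0$. Use the maps $\xi'\xi$, $\eta'\eta$ and the scale $\sigma'\sigma$.

The error in $s$ is less than $\eps\sigma_0^n/(2\sigma)+\eps_1<\eps$. The estimates for $M_1,\dots,M_{L-1}$ are unchanged. Dividing the estimate for $M_L$ by $\sigma^\nu$ shows that a rescaling of $M_L$ is within $\eps/2$ of $P_L(s(\xi x,\eta y)/\sigma)$. This is within $\eps/2$ of $P_L(s(x,y))$, which completes the proof.\qed

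\subsection{The Limit of a Sequence of Representations}\label{sec:limit}

Our hard instances are nested as $N$ grows. So if one of the lower bounds fails, then for \emph{every} $N$ the instance on $I_N$ is preserved by an $(m',k',D)$-representation with $k'D+1\le2^{cn}$. We describe what such a sequence of representations looks like.

Write $A_{ij}(x,y)=\ip{q_i(x)}{p_j(y)}$, and suppose a threshold $\Gamma(x)$ has been chosen for each query. A \emph{pattern} is a choice $\pi\in[k']^{m'}$ of one document vector for each query vector. Put
\[
S_\pi=\sum_iA_{i\pi_i}-\Gamma,\qquad S=\max_\pi S_\pi .
\]
For each query, $S$ orders the documents as the Chamfer score does.

Let $\cW$ be the countable set of nonzero formal rational combinations of the symbols $A_{ij}$ and $\Gamma$. Each $w\in\cW$ defines a matrix on $I_N$. Its rank is at most $k'D+1$, since each row is an affine function of $(p_1(y),\dots,p_{k'}(y))$. Each entry is a nonzero polynomial in the coordinates of the vectors and thresholds. An arbitrarily small perturbation therefore makes all these matrices admissible. We make it small enough to keep the finitely many strict inequalities required of the scores and thresholds.

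\begin{lemma}\label{lem:limit}
There are integers $N_t$, maps $\xi_t:\cX\to X_{N_t}$ and $\eta_t:\cY\to Y_{N_t}$, scales $\sigma_t>0$, positive functions $\alpha_t^w,\beta_t^w$, and polynomials $P_w\in\cP$ with the following property. Write $w^t(x,y)=w(\xi_tx,\eta_ty)$, evaluated in the representation on $I_{N_t}$. Then for all $x\in\cX$, $y\in\cY$ and $w\in\cW$, as $t\to\infty$,
\[
\frac{s(\xi_tx,\eta_ty)}{\sigma_t}\to s(x,y),\qquad
\frac{w^t(x,y)}{\alpha_t^w(x)\beta_t^w(y)}\to P_w(s(x,y)).
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:local} with $\eps=1/t$ to the first $t$ elements of $\cW$, taking for $X$ and $Y$ the grids of mesh $1/t$ with coordinates in $[-t,t]$. Extend the resulting maps and weights to $\cX$ and $\cY$ by rounding to the grids. Since $\cP$ is compact, there is a diagonal subsequence along which the polynomial for each $w$ converges.
\end{proof}

We use the superscript $t$ in the same way for $S$. In $P$, $\alpha$ and $\beta$ we abbreviate the index $S_\pi$ to $\pi$. We also put $y_T=(0,T)$, so that $s(0,y_T)=T$.

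\subsection{Proof of Theorems~\ref{thm:mink}(b) and~\ref{thm:rank}(b)}

\begin{proof}[Proof of Theorem~\ref{thm:mink}(b)]
Suppose the bound fails. We will construct a Minkowski decomposition of $Z$. Choose the thresholds so that $S>0$ where $f(s)>0$ and $S<0$ elsewhere, and apply Lemma~\ref{lem:limit}. The function $f$ is continuous and positively homogeneous, and $f(T+\tau\one)=f(T)+\tau$. Consequently
\begin{equation}\label{eq:mono}
f(s(x,y))>f(s(x,y'))\ \Longrightarrow\ S^t(x,y)>S^t(x,y')\quad\text{for all large }t.
\end{equation}
Likewise, $S^t(x,y)$ eventually has the sign of $f(s(x,y))$ when the latter is nonzero.

Call $T$ \emph{generic} if $P_w(T)\ne0$ for every $w\in\cW$. Almost every $T$ is generic. If $T=s(x,y)$ is generic, each $w^t(x,y)$ eventually has the sign of $P_w(T)$. Taking $w=S_\pi-S_{\pi'}$, we see that the maximum defining $S^t(x,y)$ is eventually attained by one pattern $\pi(T)$, which depends only on $T$. Call a pattern \emph{active} if it equals $\pi(T)$ for some generic $T$.

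Lemma~\ref{lem:limit} rescales each pattern differently. The first two steps replace these rescalings by a common one. Call $y=(C,e)$ and $y'=(C',e')$ \emph{transversal} if $C-C'$ has rank $r$. For such documents, the query $x$ can be chosen to give $s(x,y)$ and $s(x,y')$ any two prescribed values.

\paragraph{Comparing the scales of two patterns.}
Let $\pi\ne\pi'$ and let $T=s(x,y)$ be generic. For each rational $\kappa$, the eventual sign of $S_\pi^t-\kappa S_{\pi'}^t$ at $(x,y)$ is determined by $T$. So $S_\pi^t/S_{\pi'}^t$ has a limit in $[-\infty,\infty]$ that depends only on $T$. It follows that
\[
\Lambda_t(x,y)=\frac{\alpha_t^\pi(x)\beta_t^\pi(y)}{\alpha_t^{\pi'}(x)\beta_t^{\pi'}(y)}
\]
has a limit $\kappa_{\pi\pi'}(T)\in[0,\infty]$ that depends only on $T$. Given generic $T$ and $T'$, choose transversal $y,y'$ and queries $x,x'$ with
\[
s(x,y)=s(x',y')=T,\qquad s(x,y')=s(x',y)=T'.
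\]
The identity $\Lambda_t(x,y)\Lambda_t(x',y')=\Lambda_t(x,y')\Lambda_t(x',y)$ gives $\kappa_{\pi\pi'}(T)^2=\kappa_{\pi\pi'}(T')^2$. Thus $\kappa_{\pi\pi'}$ is a constant. Put $\kappa_{\pi\pi}=1$.

The relation $\kappa_{\pi\pi'}<\infty$ is transitive and total. So there is an active pattern $\pi^0$ such that $\kappa_\pi:=\kappa_{\pi\pi^0}$ is finite for every active $\pi$. Fix a generic $T_0$ with $\pi(T_0)=\pi^0$. Write $P_0,\alpha_t,\beta_t$ for the polynomial and weights of $\pi^0$.

\paragraph{Removing the document weights.}
We claim that $\beta_t(y)/\beta_t(y')\to1$ for transversal $y,y'$. The finitely many polynomials $P_{S_\pi-S_{\pi'}}$ are nonzero at $T_0$, so every generic $T$ near $T_0$ has pattern $\pi^0$. Take generic $T,T'$ near $T_0$ with $f(T)>f(T')$. Apply~\eqref{eq:mono} to a query with $(s(x,y),s(x,y'))=(T,T')$, and then to a query with the two values exchanged. The query weights cancel, leaving
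\[
\beta_t(y)\big(P_0(T)+o(1)\big)>\beta_t(y')\big(P_0(T')+o(1)\big),\qquad
\beta_t(y')\big(P_0(T)+o(1)\big)>\beta_t(y)\big(P_0(T')+o(1)\big).
\]
Both $P_0(T)$ and $P_0(T')$ have the sign of $P_0(T_0)\ne0$. So every limit point of $\beta_t(y)/\beta_t(y')$ lies between $P_0(T)/P_0(T')$ and its reciprocal. Letting $T,T'\to T_0$ proves the claim.

Fix $y'=(C',0)$ with $C'$ of rank $r$. It is transversal to every $y_T$. With $\lambda_t=\alpha_t(0)\beta_t(y')$, we obtain for all patterns $\pi$ and all generic $T$
\begin{equation}\label{eq:common}
S_\pi^t(0,y_T)/\lambda_t\to\kappa_\pi P_\pi(T)\in[-\infty,\infty].
\end{equation}

\paragraph{The limiting score.}
Let $\Pi=\{\pi:\kappa_\pi<\infty\}$. Put $R_\pi=\kappa_\pi P_\pi$ for $\pi\in\Pi$, and $\Psi=\max_{\pi\in\Pi}R_\pi$. The function $\Psi$ is continuous. Since $\Pi$ contains every active pattern, $S^t(0,y_T)/\lambda_t\to\Psi(T)$ for generic $T$.

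The set $\Pi$ is a product. To see this, let $\pi^{ij}$ be $\pi^0$ with its $i$th entry replaced by $j$. Then
\[
S_\pi-S_{\pi^0}=\sum_i\big(S_{\pi^{i\pi_i}}-S_{\pi^0}\big).
\]
At $(0,y_{T_0})$ every summand is eventually nonpositive. After division by $\lambda_t$, the sum therefore stays bounded exactly when all summands do. By~\eqref{eq:common}, $\Pi=J_1\times\dots\times J_{m'}$, where $J_i=\{j:\pi^{ij}\in\Pi\}$. Passing to the limit in the same identity at all generic $T$ gives
\begin{equation}\label{eq:psi}
\Psi=P_0+\sum_{i=1}^{m'}\max_{j\in J_i}R_{ij},\qquad\text{where }R_{ij}=R_{\pi^{ij}}-P_0 .
\end{equation}

\paragraph{Differentiating.}
By~\eqref{eq:mono} and continuity, $f(T)>f(T')$ implies $\Psi(T)\ge\Psi(T')$. Adding a small positive multiple of $\one$ to $T$ extends this to $f(T)\ge f(T')$. Hence $\Psi=\phi\circ f$ for the nondecreasing function $\phi(\tau)=\Psi(\tau\one)$.

The choice of thresholds and continuity give $\phi(0)=0$, whereas $\phi(f(T_0))=P_0(T_0)\ne0$. So $\phi$ is not constant. Being a maximum of finitely many polynomials, it has a positive derivative at some $\tau$. For $h>0$ we have $\Psi(\tau\one+hT)=\phi(\tau+hf(T))$. Taking the right derivative at $h=0$ in~\eqref{eq:psi} yields
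\[
\phi'(\tau)f(T)=\ip{\nabla P_0(\tau\one)}{T}+\sum_{i=1}^{m'}\max_{j\in J_i'}\ip{\nabla R_{ij}(\tau\one)}{T}\qquad\text{for all }T,
\]
where $J_i'\subseteq J_i$ is the set of maximizers at $\tau\one$. A polytope is determined by its support function, and support functions add under Minkowski sums. After dividing by $\phi'(\tau)$ and absorbing the linear term into one summand, we conclude that $Z$ is a sum of $m'$ polytopes with at most $k'$ vertices each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}(b)]
Index the $r=mk$ coordinates by $[m]\times[k]$. Put $F_l(T)=\max_jT_{lj}$ and $f=\frac1m\sum_lF_l$, and rank by $f(s(x,y))$. Lemma~\ref{lem:build}(i) gives the claimed representation. The function $f$ is the support function of a product $Z$ of $m$ simplices, scaled to lie in the hyperplane of Theorem~\ref{thm:mink}. It remains to show that $m\le m'\lfloor\log_kk'\rfloor$ whenever $Z=Z_1+\dots+Z_{m'}$ and each $Z_i$ has at most $k'$ vertices.

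Let $g_i$ be the support function of $Z_i$. Prescribing a largest coordinate in each block divides $\R^r$ into $k^m$ closed cones. On each cone the convex functions $g_i$ have a linear sum, so each of them is linear there. Let $E_{lj}$ be the standard basis vectors and $\one_l=\sum_jE_{lj}$. Every $T$ can be written as
\[
T=\sum_lF_l(T)\,\one_l+\sum_{l,j}\big(F_l(T)-T_{lj}\big)(-E_{lj}).
\]
A cone containing $T$ also contains $\pm\one_l$ and every $-E_{lj}$ whose coefficient here is nonzero. We may therefore apply $g_i$ term by term, which gives
\[
g_i=(\text{a linear function})+\sum_l\mu_{il}F_l
\]
for constants $\mu_{il}$. If $d_i$ of these constants are nonzero, then $g_i$ has $k^{d_i}$ distinct gradients on the interiors of the cones. Each is a vertex of $Z_i$, so $d_i\le\lfloor\log_kk'\rfloor$. Since $k\ge2$, the $F_l$ are linearly independent modulo linear functions. Thus $\sum_i\mu_{il}=1/m$ for every $l$, and $m\le\sum_id_i\le m'\lfloor\log_kk'\rfloor$.
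\end{proof}

Ties play no role in this bound. A small generic perturbation of the $(m,k)$-representation refines each ranking to a strict total order, and the bound holds for the refined instance too.

\subsection{Proof of Theorem~\ref{thm:rel}(b)}\label{sec:rel}

Suppose the bound fails. Choose the thresholds so that $S$ is positive on relevant pairs and negative on irrelevant ones, and apply Lemma~\ref{lem:limit}. Consider the finitely many polynomials $P_w$ with $w=A_{ij}-A_{ij'}$ for $j\ne j'$, or $w=S_\pi$. For $\chi\in\mathbb F_2^r$, define $T(\chi)\in\R^r$ by
\[
T(\chi)_l=-(-1)^{\chi_l}\rho^{(n+1)^l}.
\]
At these points, distinct monomials of degree at most $n$ have distinct powers of $\rho$ as their absolute values. Fix $\rho$ so large that in each of our polynomials one term exceeds all the others together. Each polynomial is then nonzero at every $T(\chi)$. It has the same sign at $T(\chi)$ as at $T(0)$ exactly when $\chi$ satisfies one homogeneous linear equation over $\mathbb F_2$.

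All coordinates of $T(0)$ are negative. So for large $t$ the pair $(\xi_t0,\eta_ty_{T(0)})$ is irrelevant. It has a fixed maximizing pattern $\pi$ and satisfies
\begin{equation}\label{eq:cert}
A_{i\pi_i}-A_{ij}>0\quad(i\in[m'],\ j\ne\pi_i),\qquad S_\pi<0 .
\end{equation}
These are $m'(k'-1)+1<r$ sign conditions, so the corresponding equations have a solution $\chi\ne0$. For large $t$, the pair $(\xi_t0,\eta_ty_{T(\chi)})$ also satisfies~\eqref{eq:cert}, which forces $S=S_\pi<0$. But $T(\chi)$ has a positive coordinate, so this pair is relevant for large $t$. This is a contradiction.\qed

\section{Discussion and Limitations}

For exact retrieval on unrestricted corpora, the value of an extra vector depends on the objective. Up to polynomial changes in dimension, the relevance decisions available to a Chamfer model depend only on $m(k-1)$, the number of comparisons made in computing its score. Rankings retain the Minkowski structure of the scoring rule, and there query vectors cannot replace document vectors.

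These are worst-case statements about representation. The hard instances are explicit, but the required $N$ comes from a compactness argument. We therefore obtain no lower bound as a function of corpus size, as~\cite{aabgs26,bj26} do for single vectors. The proofs use very small score differences and allow no errors, so they do not conflict with the practical success of pooling. The simulation in Theorem~\ref{thm:rel}(a) is not a practical compression scheme either: we control neither its exponent $\Delta$ nor its margin.

Two questions seem the most pressing.
\begin{itemize}
\item Do the exponential separations between multi-vector models already hold on corpora of size $2^{\mathrm{poly}(n)}$?
\item How many document vectors can be saved if only comparisons with a prescribed score gap must be preserved?
\end{itemize}

\end{document}
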